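\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{No-Go Theorems for Gaussian Quantum Repeaters on Thermal Lines\\ from Noise Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Optical and microwave links add thermal noise as well as loss. Ahmed and Smith proved that Gaussian repeaters cannot raise the quantum capacity of a pure-loss channel. We extend their theorem to links at any common temperature, and to the quantum, private, two-way quantum and secret-key capacities. We assume no energy constraint, equally many modes in each link, quantum signals that travel only towards the receiver, and untrusted repeaters whose Gaussian circuit is chosen independently of the signal. Homodyne measurements, classical communication among the repeaters and nonlinear feedforward of displacements are allowed. The best such chain then has exactly the capacity of direct transmission, even where that capacity is unknown. The same holds if the temperature rises along the line, or if the links are copies of any one phase-insensitive Gaussian channel. For arbitrary phase-insensitive links we prove a weaker bound, which shows that these repeaters cannot extend the range of entanglement or key distribution. At a common temperature, $r$ repeaters that also adapt their circuits gain at most a factor $r+1$ in the two-way rates. The proofs express the noise of a chain as an average over lines on which the users can do the repeaters' work themselves.
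\end{abstract}

\maketitle

Quantum repeaters are meant to carry entanglement and secret key further than a bare transmission line can~\cite{Briegel,Azuma}. They would be much easier to build if Gaussian devices, such as interferometers, squeezers and homodyne detectors, were enough~\cite{Weedbrook}. Gaussian operations can neither distil Gaussian entanglement~\cite{ESP,Fiurasek,GC} nor correct Gaussian errors on Gaussian states~\cite{Niset}. These facts do not decide what Gaussian repeaters can do for users whose own encoders and decoders are unrestricted.

For pure loss the question has been answered in stages. Hoelscher-Obermaier and van Loock showed that direct transmission of two-mode Gaussian states is at least as good as Gaussian entanglement swapping~\cite{HvL}. Namiki \textit{et al.} showed that a Gaussian channel placed between two lossy segments can be moved to the ends of the line~\cite{Namiki}. Ahmed and Smith then included measurements and classical communication among the repeaters~\cite{AS}. Using fractional extendibility, they factored the whole chain through the pure-loss channel $\cA_\eta$ of the same total transmissivity, which bounds its quantum capacity by that of $\cA_\eta$.

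Thermal noise brings two difficulties. First, a factorisation through pure loss retains only one of the two parameters of a thermal channel, so the resulting bound is not tight. Second, the capacities of a thermal channel are unknown in general. The quantum capacity has been found at low noise~\cite{PirLow,MeleLow}, while the two-way capacities remain open~\cite{PBBS}. For noisy links there are conditions under which a Gaussian swapping measurement is separable~\cite{Kwiatkowski}, but we know of no comparison of capacities with direct transmission.

In this work we make that comparison without evaluating either side. We show that many runs of a Gaussian repeater chain, with its circuit chosen independently of the signal, can be simulated together at an asymptotic cost of one use of the direct channel per mode and per run. This holds whenever no initial stretch of the line is hotter than the whole line. The simulated runs are correlated, but each one separately is exact, and this suffices for all four capacities.

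Two ingredients come from earlier work. Mixing copies on beam splitters to average covariance matrices appears in Refs.~\cite{EW,WGC}. The use of simulations with correct marginals to bound distillation rates appears in Refs.~\cite{Ganardi,PBBS,SW}. Our contribution is the decomposition of a repeater chain to which these ideas apply. For two pure-loss links, its weights are those of the convex combination in Ref.~\cite{Namiki}.

\textit{Preliminaries ---} We write $\mathbf R=(x_1,p_1,\dots)^T$ for the quadratures and normalise covariance matrices so that the vacuum has $V=\mathbb I$. Consider an instrument $\Phi$ whose output quadratures and real measurement outcomes form a vector $\mathbf O$. We say that $\Phi$ is Gaussian with \textit{data} $(X,Y)$ if, for all real $\xi$,
\begin{equation}\label{eq:data}
\Phi^\dagger\big(e^{i\xi^T\mathbf O}\big)=e^{i\xi^TX\mathbf R}\,e^{-\xi^TY\xi/4}.
\end{equation}
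The data determine $\Phi$. Applying $(X_1,Y_1)$ and then $(X_2,Y_2)$, with earlier outcomes carried along, gives
\begin{equation}\label{eq:compose}
(X_2X_1,\;X_2Y_1X_2^T+Y_2).
\end{equation}

A \textit{phase-insensitive channel} $(\tau,y)$ is a one-mode channel with $X=\sqrt\tau\,\mathbb I$ and $Y=y\mathbb I$, where $\tau>0$ and $y\ge|1-\tau|$. A thermal attenuator with $\bar n$ photons in its environment has $y=(1-\tau)(2\bar n+1)$, and $\bar n=0$ gives $\cA_\tau$. We use two parameters,
\begin{equation}
\theta=\frac{1-\tau}{y}\in[-1,1],\qquad \gamma=\frac{1+\tau-y}{2}\le1 .
\end{equation}
The first, defined for $y>0$, measures coldness. It equals $1/(2\bar n+1)$ for a thermal attenuator, vanishes for additive noise and is negative for an amplifier. The second measures extendibility. The channel is entanglement breaking, that is, of measure-and-prepare form, exactly when $\gamma\le0$~\cite{Holevo}. It is antidegradable exactly when $\gamma\le1/2$~\cite{LKAW}. If $\gamma>0$, it equals $\cA_\gamma\circ\cG$, where $\cG=(\tau/\gamma,\tau/\gamma-1)$ is a quantum-limited amplifier~\cite{RMG}. By Eq.~\eqref{eq:compose}, for any phase-insensitive $\cM$,
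\begin{equation}\label{eq:gamma}
\gamma\big((\tau,y)\circ\cM\big)=\tau\,\gamma(\cM)+\tfrac12(1-\tau-y),
\end{equation}
and the last term is never positive.

A \textit{line} is a sequence $L=(\cE_1,\dots,\cE_\ell)$ of phase-insensitive \textit{links} $\cE_i=(\tau_i,y_i)$. Link $i$ leads from node $i-1$ to node $i$. Node $0$ is the sender, node $\ell=r+1$ is the receiver, and the other $r$ nodes are repeaters. Put $\eta_0=1$ and
\begin{equation}
\eta_k=\tau_1\cdots\tau_k,\quad e_k=\frac{y_k}{\eta_k},\quad E_k=e_1+\dots+e_k .
\end{equation}
The first $k$ links compose to $(\eta_k,\eta_kE_k)$. The \textit{direct channel} is $\cE=\cE_\ell\circ\dots\circ\cE_1=(\eta,\eta E)$, with $\eta=\eta_\ell$ and $E=E_\ell$. We leave aside the noiseless case $E=0$.

We call the line \textit{cold-first} if
\begin{equation}\label{eq:cold}
\eta_k^{-1}-1\;\ge\;\theta(\cE)\,E_k\qquad(1\le k\le r),
\end{equation}
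and \textit{uniform} if equality holds for every $k$. Thus a line is cold-first when no initial stretch has smaller $\theta$ than the whole. Since $\eta_k^{-1}-1=\sum_{i\le k}\theta(\cE_i)e_i$, where identity links contribute zero, the coldness of a stretch is a weighted mean over its links. Hence attenuators with a common $\bar n$ form a uniform line, whatever their lengths, and so do copies of any one phase-insensitive channel. Attenuators with $\bar n_1\le\dots\le\bar n_\ell$ form a cold-first line.

Throughout, $\cC$ is any of four capacities, all with vanishing error and no energy constraint. The quantum capacity $\cQ$ and the private capacity $\cP$ are the unassisted rates of entanglement generation and of private transmission of a uniform message. Privacy must hold against the extra output of any extension of the channel uses. The two-way quantum capacity $\cQ_2$ and the secret-key capacity $\cK$ allow adaptive local operations and classical communication (LOCC) between the users, with real-valued messages permitted. Their targets are maximally entangled states and private states~\cite{HHHO}, respectively. In particular, the repeaters are not trusted.

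\textit{Main results ---} A \textit{circuit} is a finite sequence of steps. In each step a repeater prepares a vacuum mode, applies a Gaussian unitary $\mathbf R\mapsto S\mathbf R$ to modes it holds, measures an $x$ quadrature and announces the outcome, discards a mode, or sends a mode through the next link. These steps generate all Gaussian ancillas and channels, as well as heterodyne detection, up to displacements.

In a \textit{Gaussian repeater chain of width $N$}, the sender's $N$ input modes enter the first link and the repeaters run a circuit that sends at most $N$ modes through each link. Between steps, any repeater may displace its modes by any measurable function of all outcomes announced so far, at any node. The circuit and these functions may depend on a random public seed that is independent of the input. The receiver obtains the modes leaving the last link, the seed and all outcomes. This defines a channel $\cR$.

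The chains of Ref.~\cite{AS}, with $N$ modes per link, are covered. There the repeaters first prepare a shared state by a Gaussian LOCC protocol, which may be adaptive, and then teleport the signal through it. Take the seed to be a sample transcript of the preparation, and run the preparation with the settings which that transcript dictates. The covariance matrix of the resulting state does not depend on the outcomes actually obtained~\cite{GC}. Displacements therefore restore the state that belongs to the seed.

Our main theorem compares $\cR$ with direct transmission.

\begin{theorem}[No-go theorem with thermal noise]\label{thm:main}
Let $\cR$ be a Gaussian repeater chain of width $N$, as defined above, on a line with direct channel $\cE$. Let $\cC\in\{\cQ,\cP,\cQ_2,\cK\}$.

(i) If the line is cold-first, in particular if its links are thermal attenuators at a common temperature, then
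\begin{equation}
\cC(\cR)\le N\,\cC(\cE).
\end{equation}
Equality holds when the repeaters simply forward the signal.

(ii) On every line, $\cC(\cR)\le N\,\cC(\cA_\gamma)$ with $\gamma=\max\{0,\gamma(\cE)\}$. Here $\cA_0$ replaces its input by the vacuum.
\end{theorem}

For pure-loss links and $\cC=\cQ$, part (i) is the theorem of Ref.~\cite{AS}. Their factorisation also gives the other three capacities in that case, so the new content lies in the noisy links.

Part (i) transfers every bound on the direct channel to the chain. Take attenuators with a common $\bar n>0$, and let $g(t)=(t+1)\log_2(t+1)-t\log_2t$. For $\bar n<\eta/(1-\eta)$, the repeaterless bound of Ref.~\cite{PLOB} gives
\begin{equation}
\cK(\cR)\le N\big(-\log_2[(1-\eta)\eta^{\bar n}]-g(\bar n)\big).
\end{equation}
If $x=\eta/(1-\eta)$ satisfies $(\sqrt{\bar n+1}-\sqrt{\bar n})^2x^2\ge x+6\bar n+4$, then $\cQ(\cE)=\log_2x-g(\bar n)$~\cite[Cor.~2]{PirLow}. This is then the exact optimum per mode over all our chains. At $\eta=0.9$ and $\bar n=0.1$ it is $2.69$ qubits, whereas the comparison with pure loss in part (ii) gives $3.02$.

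Part (ii) needs no assumption on the order of the links. We have $\cQ(\cA_\gamma)=\cP(\cA_\gamma)=\max\{0,\log_2\frac{\gamma}{1-\gamma}\}$~\cite{WPG,WQ} and $\cQ_2(\cA_\gamma)=\cK(\cA_\gamma)=-\log_2(1-\gamma)$~\cite{PLOB}. So $\cQ(\cR)$ and $\cP(\cR)$ vanish whenever $\cE$ is antidegradable, and all four capacities vanish whenever $\cE$ is entanglement breaking. A phase-insensitive channel that is not entanglement breaking has $\cQ_2>0$~\cite{MLG}. Hence some chain has a positive two-way rate if and only if direct transmission does.

On uniform lines we can treat a larger class of protocols. In an \textit{interactive protocol}, the repeaters' steps and displacements are interleaved with arbitrary local instruments of the users and with uses of the first link. All nodes may announce outcomes at any time, and the repeaters keep quantum memories throughout. Modes still travel only towards the receiver. The protocol has a \textit{fixed circuit} if only the displacements and the users' instruments depend on earlier announcements. It is \textit{adaptive} if the choice of every step may depend on them.

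\begin{theorem}[Interactive protocols]\label{thm:inter}
On a uniform line with $r$ repeaters, consider interactive protocols in which each link carries at most $n$ modes. Measure rates per $n$, with vanishing error as $n\to\infty$.

(i) The users' final state in any adaptive protocol can be produced exactly by LOCC and at most $(r+1)n$ uses of $\cE$. The entanglement and key rates are therefore at most $(r+1)\cQ_2(\cE)$ and $(r+1)\cK(\cE)$.

(ii) With fixed circuits, these rates are at most $\cQ_2(\cE)$ and $\cK(\cE)$.
\end{theorem}

Theorem~\ref{thm:inter} is proved in Appendix~\ref{app:inter}. The proof of Theorem~\ref{thm:main} rests on the following way of comparing lines.

\begin{definition}[Noise averaging]
The \textbf{profile} of a line $L$ is the vector
\[
\pi(L)=(e_1,\dots,e_\ell,\;\eta_1^{-1},\dots,\eta_r^{-1}).
\]
Let $L,L_1,\dots,L_s$ have the same number of links and the same $\eta$, and let $w$ be a probability vector. We write $L\succeq\sum_\alpha w_\alpha L_\alpha$ if $\pi(L)\ge\sum_\alpha w_\alpha\pi(L_\alpha)$ in every entry.
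\end{definition}

These coordinates are chosen to make the noise of every circuit linear.

\begin{lemma}[Linearity]\label{lem:linear}
Fix a circuit, without displacements. There are matrices $X_0$, $F_i\ge0$ and $G_k\ge0$, depending only on the circuit, such that on any line the chain has data
\begin{equation}
X=DX_0,\quad Y=D\Big(\sum_{i=1}^{\ell}e_iF_i+\sum_{k=1}^{r}\eta_k^{-1}G_k\Big)D .
\end{equation}
Here $D$ is diagonal, with entry $\sqrt{\eta_k}$ for an outcome obtained at node $k$ and $\sqrt\eta$ for a quadrature of the receiver.
\end{lemma}
\begin{proof}
Divide every quadrature held at node $k$, and every outcome obtained there, by $\sqrt{\eta_k}$. Unitaries, measurements and discards involve the variables of a single node. Their $X$ matrices are unchanged by this rescaling, and they have $Y=0$. A vacuum preparation at node $k$ now adds two quadratures with noise $\eta_k^{-1}\mathbb I$. A use of link $i$ now has $X=\mathbb I$ and adds noise $e_i\mathbb I$ to the transmitted mode. Thus no $X$ matrix depends on the line. By Eq.~\eqref{eq:compose}, each noise term reaches the output conjugated by a matrix that depends only on the circuit. Collecting terms and undoing the rescaling gives the claim.
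\end{proof}

An average of noise matrices is not produced by choosing a line at random, since that gives a mixture of Gaussian instruments. It can be produced by running many copies at once. We call a channel $\cS$ with $p$ inputs and $p$ outputs a \textit{$p$-fold marginal simulation} of $\cR$ if
\begin{equation}\label{eq:marginal}
\Tr_{\ne j}\circ\,\cS=\cR\circ\Tr_{\ne j}\qquad(1\le j\le p),
\end{equation}
where $\Tr_{\ne j}$ discards all systems but the $j$th. As an identity between channels, this applies also to correlated inputs.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\Phi,\Phi_1,\dots,\Phi_s$ be Gaussian instruments with the same input and output systems and with data $(X,Y),(X,Y_1),\dots,(X,Y_s)$. Suppose that $Y\ge\sum_\alpha w_\alpha Y_\alpha$ for a probability vector $w$. If $p$ is a power of two, then $\Phi$ has a $p$-fold marginal simulation made of local operations and at most $p+s$ parallel uses of the $\Phi_\alpha$ in total.
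\end{lemma}
\begin{proof}
Let $H$ be a $p\times p$ orthogonal matrix with entries $\pm p^{-1/2}$. Cut $[0,p]$ into consecutive intervals $I_\alpha$ of length $w_\alpha p$, and let $\lambda_{\alpha b}$ be the length of $I_\alpha\cap[b-1,b]$. The number $q$ of pairs $a=(\alpha,b)$ with $\lambda_{\alpha b}>0$ is at most $p+s$. We call $\alpha$ the \textit{type} of $a$ and set
\[
W_{aj}=\sqrt{\lambda_{\alpha b}}\,H_{bj}\qquad(1\le j\le p).
\]
These $p$ columns are orthonormal because $\sum_\alpha\lambda_{\alpha b}=1$. Because $\sum_b\lambda_{\alpha b}=w_\alpha p$, they also satisfy
\begin{equation}\label{eq:weights}
\sum_{a\text{ of type }\alpha}W_{aj}^2=w_\alpha\qquad(1\le j\le p).
\end{equation}
Complete $W$ to a $q\times q$ orthogonal matrix.

The sender adds $q-p$ vacuum inputs and applies the interferometer $W\otimes\mathbb I$. Block $a$ is sent through $\Phi_\alpha$, where $\alpha$ is its type. The receiver applies $W^T\otimes\mathbb I$, by an interferometer on the modes and by arithmetic on the outcomes. The overall $X$ matrix is
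\[
(W^T\otimes\mathbb I)(\mathbb I\otimes X)(W\otimes\mathbb I)=\mathbb I\otimes X .
\]
By Eq.~\eqref{eq:weights}, the $j$th diagonal block of the overall noise matrix is $\sum_\alpha w_\alpha Y_\alpha$ for $j\le p$. The receiver keeps the first $p$ blocks and gives each a random Gaussian shift with noise matrix $Y-\sum_\alpha w_\alpha Y_\alpha\ge0$. Output $j$ then obeys Eq.~\eqref{eq:data} with data $(X,Y)$ and with the quadratures of input $j$ alone. This is Eq.~\eqref{eq:marginal}.
\end{proof}

The correlations between runs do not harm their rates.

\begin{lemma}[Marginals suffice]\label{lem:marg}
Suppose that $\cR$ has a $p$-fold marginal simulation made of local operations, public classical communication from sender to receiver, and $c$ parallel uses of a channel $\cM$. Then $p\,\cC(\cR)\le c\,\cC(\cM)$ for each of the four capacities.
\end{lemma}

This is a form of the known superadditivity argument~\cite{WGC,PBBS,SW}, and Appendix~\ref{app:marg} gives the details. Together, the three lemmas turn a relation between profiles into a bound on capacities.

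\begin{lemma}[Comparison]\label{lem:compare}
Let $L\succeq\sum_{\alpha=1}^sw_\alpha L_\alpha$. Suppose that each $L_\alpha$ has a link which can be implemented by local operations, forward classical communication and at most one use of $\cM$. Then every Gaussian repeater chain $\cR$ of width $N$ on $L$ satisfies $\cC(\cR)\le N\,\cC(\cM)$.
\end{lemma}
\begin{proof}
Fix the seed, and let $\Phi$ be the instrument obtained on $L$ by omitting all displacements. The receiver can restore them afterwards. Indeed, a displacement $d$ before a step with data $(X,Y)$ is equivalent to a shift $Xd$ of the modes and outcomes after it. Going through the steps in their original order, the receiver computes each true outcome from the recorded outcome and the pending shift. The true outcomes determine the next displacement, which is added to the pending shift. At the end, the receiver applies the remaining shift to the output modes.

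Now run the same circuit on $L_\alpha$, and let $D_\alpha$ be its diagonal matrix from Lemma~\ref{lem:linear}. Multiply the output by $DD_\alpha^{-1}$. This rescales only classical outcomes, because the two lines have the same $\eta$. Call the result $\Phi_\alpha$. By Lemma~\ref{lem:linear}, $\Phi_\alpha$ has the same $X$ as $\Phi$, and the inequality between profiles gives $Y\ge\sum_\alpha w_\alpha Y_\alpha$.

The users can implement $\Phi_\alpha$ with $N$ uses of $\cM$. The circuit has no feedforward and its modes move only forwards. The sender can therefore first carry out everything before the distinguished link of $L_\alpha$ and announce the outcomes. At most $N$ modes cross that link, and the receiver carries out everything after it.

Lemma~\ref{lem:mix} now gives a $p$-fold marginal simulation of $\Phi$ with $N(p+s)$ uses of $\cM$. The receiver restores the displacements in each run. Finally, let the sender draw one seed for all $p$ runs and announce it. Averaging Eq.~\eqref{eq:marginal} over the seed shows that this is a marginal simulation of $\cR$. Lemma~\ref{lem:marg} gives $p\,\cC(\cR)\le N(p+s)\,\cC(\cM)$, and we let $p\to\infty$.
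\end{proof}

\textit{Proof of Theorem~\ref{thm:main} --} (i) Let $L_i$ be the line whose $i$th link is $\cE$ and whose other links are identities. Its profile has $E$ in the $i$th noise entry and zero in the other noise entries. Its entry $\eta_k^{-1}$ is $1$ for $k<i$ and $\eta^{-1}$ for $k\ge i$. Choose
\begin{equation}
w_i=e_i/E .
\end{equation}
The noise entries of $\sum_iw_i\pi(L_i)$ are exactly $e_1,\dots,e_\ell$. Its remaining entries are
\[
1+\frac{E_k}{E}\,(\eta^{-1}-1)=1+\theta(\cE)E_k ,
\]
and these are at most $\eta_k^{-1}$ by Eq.~\eqref{eq:cold}. Hence
\begin{equation}\label{eq:decomp}
L\succeq\sum_iw_iL_i ,
\end{equation}
and Lemma~\ref{lem:compare} applies with $\cM=\cE$. Repeaters that forward the signal give $\cR=\cE^{\otimes N}$, which attains the bound.

(ii) Put $\gamma_k=\gamma(\cE_k\circ\dots\circ\cE_1)$. We prove the following by induction on $k$, as long as $\gamma_1,\dots,\gamma_{k-1}>0$. There is a relation $(\cE_1,\dots,\cE_k)\succeq\sum_\alpha w_\alpha L_\alpha$ in which each $L_\alpha$ has a link with $\gamma=\gamma_k$ that is followed only by identities. For $k=1$ take the line itself.

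Assume the claim for $k$, and let $\gamma_k>0$. Appending $\cE_{k+1}$ to all the lines preserves the relation, since they have equal total gain. Consider one of the extended lines. Its distinguished link, say the $i$th, is $\cA_{\gamma_k}\circ\cG$ for a quantum-limited amplifier $\cG$. Put $\cE'=\cE_{k+1}\circ\cA_{\gamma_k}$. The two-link line $(\cA_{\gamma_k},\cE_{k+1})$ is cold-first, because $\theta(\cE')\le1$ and a pure-loss first link has $\eta_1^{-1}-1=e_1$. So Eq.~\eqref{eq:decomp} gives, for some $t\in[0,1]$,
\[
(\cA_{\gamma_k},\cE_{k+1})\succeq t\,(\cE',\id)+(1-t)\,(\id,\cE').
\]
This also holds trivially if both links are identities. It follows that
\begin{align*}
&(\dots,\cA_{\gamma_k}\circ\cG,\id,\dots,\id,\cE_{k+1})\\
&\qquad\succeq t\,(\dots,\cE'\circ\cG,\id,\dots,\id,\id)\\
&\qquad\quad+(1-t)\,(\dots,\cG,\id,\dots,\id,\cE').
\end{align*}
To see this, let $1/v$ be the total gain up to and including $\cG$, and let $(\tilde e_1,\tilde e_2,\tilde\eta_1^{-1})$ be the profile of the corresponding two-link line. The only entries in which the three long profiles can differ are
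\[
e_i=\text{const}+v\tilde e_1,\quad e_{k+1}=v\tilde e_2,\quad \eta_j^{-1}=v\tilde\eta_1^{-1}
\]
for $i\le j\le k$, with a common constant. By Eq.~\eqref{eq:gamma}, both $\cE'$ and $\cE'\circ\cG$ have $\gamma=\gamma_{k+1}$. Making this substitution for every $L_\alpha$ completes the induction.

If all $\gamma_k$ are positive, each line in the final average has a link of the form $\cA_\gamma\circ\cG$ with $\gamma=\gamma(\cE)$. Lemma~\ref{lem:compare} then applies with $\cM=\cA_\gamma$. Otherwise, stop at the first $k$ with $\gamma_k\le0$ and append the remaining links. Each line in the average now has an entanglement-breaking link, which needs only forward classical communication. So Lemma~\ref{lem:compare} applies with $\cM=\cA_0$. In this case $\gamma(\cE)\le0$ by Eq.~\eqref{eq:gamma}, as required. \qed

\textit{Concluding remarks ---} On a line at uniform or rising temperature, Gaussian repeaters whose circuit does not depend on the signal leave all four unconstrained capacities at their direct values. Two gaps remain. When a hot stretch precedes a cold one, we have only the bound of Theorem~\ref{thm:main}(ii), and we do not know whether direct transmission is still optimal. For adaptive circuits, we do not know whether the factor $r+1$ is necessary. It arises because runs that share an interferometer must also share their circuit. We have not treated energy constraints, under which the position of an amplifier or squeezer can matter, or quantum links that point back towards the sender.

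\appendix

\section{Proof of Lemma~\ref{lem:marg}}\label{app:marg}

\begin{proof}
Take a protocol for $n$ uses of $\cR$, with a target of size $\kappa$ and error $\varepsilon$. Run $p$ copies of it, and feed the $t$th channel inputs of all copies into one use of the simulation $\cS$. The operations of the other copies preserve the trace and act on other systems. By Eq.~\eqref{eq:marginal} and induction on $t$, the reduced state of each copy is therefore exactly what it would be with $\cR$. The combined protocol uses $\cM$ a total of $cn$ times. We show that it reaches a target of size $\kappa^p$ with error $O(p\varepsilon)$. The lemma then follows by letting $n\to\infty$ at fixed $p$.

For $\cQ$, $\cQ_2$ and $\cK$, measure the error by infidelity. The target has the form $U(\phi_\kappa\otimes\sigma)U^\dagger$. Here $\phi_\kappa$ is maximally entangled, $\sigma$ is a state of the shields, and $U$ is a unitary on the shields controlled by the keys. For $\cQ$ and $\cQ_2$ the shields are trivial. Each copy passes the test $\Pi=U(\phi_\kappa\otimes\mathbb I)U^\dagger$ with probability at least $1-\varepsilon$. The $p$ tests commute, so the joint state $\rho$ satisfies $\Tr(\Pi^{\otimes p}\rho)\ge1-p\varepsilon$. The normalised projection $\Pi^{\otimes p}\rho\,\Pi^{\otimes p}/\Tr(\Pi^{\otimes p}\rho)$ is a target state of size $\kappa^p$, and its fidelity with $\rho$ is $\Tr(\Pi^{\otimes p}\rho)$. This settles $\cQ_2$ and $\cK$.

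For $\cP$, measure the error by the trace distance from a uniform, correctly decoded message that is independent of the eavesdropper. Let $m_1,\dots,m_p$ be the independent messages. Let $Z$ consist of the environments of all uses of $\cM$ and the public communication. The map from the inputs of copy $j$ to its outputs, $Z$ and the other messages is an extension of $\cR^{\otimes n}$. Hence $m_j$ is within $O(\varepsilon)$ of being independent of $Z$ and the other messages together. By the triangle inequality, $(m_1,\dots,m_p)$ is within $O(p\varepsilon)$ of being independent of $Z$. The decoding errors add up to at most $p\varepsilon$.

For $\cQ$ and $\cP$ it remains to remove the forward public communication, as in Refs.~\cite{BKN,Devetak}. The sender receives nothing and can perform all local operations before any transmission. The error is an average over the public message, so some value of that message does no worse than the average. Fix this value. For $\cQ$, what remains is an input state and a decoder. For $\cP$, what remains is a code whose message distribution is within $O(p\varepsilon)$ of uniform. Making it exactly uniform changes the error by $O(p\varepsilon)$.
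\end{proof}

\section{Proof of Theorem~\ref{thm:inter}}\label{app:inter}

\begin{proof}
The users simulate $p$ runs by sharing every repeater mode between them. Take $W$ from the proof of Lemma~\ref{lem:mix}, with types $1,\dots,\ell$ and weights $w_i=e_i/E$. Let $u_1,\dots,u_p$ be its first $p$ columns. For (i) we take $p=1$, so there is at most one index of each type. For (ii), $p$ is any power of two.

A mode at node $k$ is represented, for all runs together, by $q$ modes $\mathbf R_a$, called its \textit{shares}. The receiver holds the shares of type at most $k$, and the sender holds the rest. Let $\Lambda_k$ be the diagonal $q\times q$ matrix with entry $\sqrt{\eta_k/\eta}$ for types at most $k$ and $\sqrt{\eta_k}$ for the others. Then $\Lambda_0=\Lambda_\ell=\mathbb I$. Put $c_{kj}=\Lambda_ku_j$. By Eq.~\eqref{eq:weights} and uniformity,
\[
\|c_{kj}\|^2=\eta_k\Big(\frac{E_k}{\eta E}+1-\frac{E_k}{E}\Big)=\eta_k\big(1+\theta(\cE)E_k\big)=1 .
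\]
So $\sum_a(c_{kj})_a\mathbf R_a$ is one output mode of a real interferometer acting on the shares.

Let $\cD_j$ be the channel that extracts this mode from the shares of every repeater mode, keeps the users' systems and the announcements of run $j$, and discards everything else. It is nonlocal and is used only in the analysis. We show, step by step, that $\cD_j$ maps the state of the simulation to the state of the true protocol for every $j$.

\textit{Users' operations.} These are performed separately in each run. Those of the other runs act on systems that $\cD_j$ discards.

\textit{Preparations, unitaries and discards.} For each $a$, the holder performs the step on the $a$th shares of the modes concerned. The interferometer acts only on the index $a$ and is the same for all modes at a node. It therefore commutes with $\mathbb I\otimes S$. It also preserves the vacuum, so $\cD_j$ turns each of these operations into the true step.

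\textit{Homodyne measurement.} The users measure $x$ on every share and announce the results $x_a$. They record $\sum_a(c_{kj})_ax_a$ as the outcome of run $j$, and make no other use of the $x_a$. This is equivalent to measuring $x$ on every output of the interferometer, and $\cD_j$ keeps only the outcome of the extracted mode.

\textit{Displacements.} If run $j$ calls for a displacement $d_j$ at node $k$, share $a$ is displaced by $\sum_j(\Lambda_k^{-1}u_j)_a\,d_j$. Since $c_{kj}^T\Lambda_k^{-1}u_{j'}=\delta_{jj'}$, the mode of run $j$ is displaced by exactly $d_j$.

\textit{Entering and leaving the line.} To inject a mode, the sender takes that mode from each run, adds $q-p$ vacua and applies $W$. After the last link the receiver holds all shares, applies $W^T$ and gives output $j$ to run $j$. Both steps are correct because $c_{0j}=c_{\ell j}=u_j$.

\textit{Link $k$.} The sender transmits the shares of type $k$ through $\cE$. This multiplies the shares by the diagonal matrix $\Theta_k$ with entry $\sqrt\eta$ for type $k$ and $1$ otherwise. It also adds independent noise $\eta E$ to each share of type $k$. From the definitions, $\Lambda_k\Theta_k=\sqrt{\tau_k}\,\Lambda_{k-1}$, so
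\[
c_{kj}^T\Theta_k=\sqrt{\tau_k}\;c_{k-1,j}^T .
\]
The noise added to the extracted mode is
\[
\eta E\sum_{a\text{ of type }k}(c_{kj})_a^2=\eta E\,\frac{\eta_k}{\eta}\,w_k=y_k .
\]
Thus transmission followed by extraction at node $k$ has the same data as extraction at node $k-1$ followed by $\cE_k$. The two channels are equal.

At the end, $\cD_j$ acts on the users' systems of run $j$ as the identity. These systems are therefore in the true final state.

For (i) there is a single run. Both users know its announcements, and $\cD_1$ keeps them, so the argument applies when they determine the next step. Each use of a link costs at most one use of $\cE$, for a total of at most $(r+1)n$.

For (ii) all runs perform the same steps apart from displacements and users' instruments, as the construction requires. The total cost is at most $qn\le(p+\ell)n$ uses of $\cE$. If one run reaches a target of size $\kappa$ with infidelity $\varepsilon$, the test argument of Appendix~\ref{app:marg} shows that the $p$ runs reach a target of size $\kappa^p$ with infidelity at most $p\varepsilon$. The rate is therefore at most $(1+\ell/p)\,\cQ_2(\cE)$ for entanglement and $(1+\ell/p)\,\cK(\cE)$ for key. Letting $p\to\infty$ completes the proof.
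\end{proof}

\end{document}
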